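# Detection Threshold for the Jump Points of a Mixed Measure in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Suppose that the error of a nonparametric regression has a mixed measure, made of a density and finitely many atoms. We determine how small an atom can be detected when the regression function is unknown. The design is uniform on $[0,1]^d$ and the regression function has known Hölder smoothness $s$. The error is centered, with an exponential moment, a sufficiently smooth density part and separated atoms. An atom of amplitude $n^{-\gamma}$ can be detected and located if $\gamma<\gamma^*$. If $\gamma>\gamma^*$, no test succeeds uniformly, even when the position is known and the continuous part is known to be Gaussian. The exponent is $\gamma^*=\max\{(3s+d)/(4s+2d),\,s/(s+d)\}$, except when $d=1$ and $7/3<s<7/2$. In that range it is strictly larger. It is then reached by searching for groups of $k$ aligned residuals, and the best $k$ tends to infinity as $s$ increases to $7/2$. For $d=1$ and $s=3$, we find $k=15$ and $\gamma^*=199/265$.**

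*Keywords*—mixed measure; regression residuals; jump points; minimax testing; detection boundary

## I. INTRODUCTION

Let $\varepsilon$ be a random variable with the mixed measure

$$d\mu=f(y)\,dy+\sum_{m=1}^{q}a_m\delta_{\lambda_m}.\tag{1}$$

The $\lambda_m$ are called the jump points and the $a_m>0$ their amplitudes. We observe $n$ independent pairs

$$Y_i=g(X_i)+\varepsilon_i,\tag{2}$$

where $X_i$ is uniform on $[0,1]^d$, the error $\varepsilon_i$ has law $\mu$ and is independent of $X_i$, and $g$ is an unknown function of Hölder smoothness $s$.

The measure (1) is studied in Sabre [14], [15] and Saha and Ramdas [16]. Observations with an additive noise of known law are treated in van Es, Gugushvili and Spreij [18], [9] and in Filali and Sabre [8]. The last paper motivates (1) by regression residuals that look Gaussian except at a few points, and it closes by asking for a test that finds the jump points. Residuals, however, differ from the errors by an unknown function of the design, and this hides the atoms. If $g$ were known, any amplitude much larger than $1/n$ would be revealed by ties. Our question is how large the amplitude must be when $g$ is unknown.

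Work on the error law in nonparametric regression, such as Efromovich [7] and Khmaladze and Koul [12], concerns errors with a density. An atom in the error of a linear regression is considered in Diakonikolas et al. [6], with the aim of recovering the coefficients. The closest results are those of Arias-Castro, Donoho, Huo and Tovey [1], [2] and Arias-Castro, Efros and Levi [3]. They search for points lying on a smooth graph in a *uniform* background, and the critical proportion for the curves of [1] is $n^{-s/(s+1)}$. In (2) the background moves with $g$ and carries information about it, which changes the answer. We know of no earlier minimax result for this problem.

To state the answer, put

$$\gamma_1=\frac{3s+d}{4s+2d},\qquad \gamma_\infty=\frac{s}{s+d},\qquad \kappa=\sum_{|\nu|<s}(s-|\nu|),$$

where $\nu$ runs over the multi-indices in $\mathbb N^d$. For an integer $k\ge2$ with $(s+d)k>\kappa+d$, put

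$$\omega_k=\frac{k-\kappa/(2s+d)}{(s+d)k-\kappa-d},\qquad \gamma_k=1-\frac{d(k-1)}{k}\,\omega_k .$$

Then $\gamma_k\to\gamma_\infty$ as $k\to\infty$. Define

$$\gamma^*=\begin{cases}\sup_{k\ge4}\gamma_k&\text{if } d=1\text{ and }7/3<s<7/2,\\ \max(\gamma_1,\gamma_\infty)&\text{otherwise.}\end{cases}\tag{3}$$

Under hypotheses a)–c) below, we prove that $n^{-\gamma^*}$ is the critical amplitude, at the level of exponents. The regimes are as follows.

| Dimension | Smoothness | $\gamma^*$ | Test |
|---|---|---|---|
| $d=1$ | $s\le7/3$ | $\gamma_1$ | two windows |
| $d=1$ | $7/3<s<7/2$ | $\max_{k\ge4}\gamma_k$ | $k$ aligned residuals, best finite $k$ |
| $d=1$ | $s\ge7/2$ | $\gamma_\infty$ | $k$ aligned residuals, $k$ large |
| $d\ge2$ | $s\le(1+\sqrt2)d$ | $\gamma_1$ | two windows |
| $d\ge2$ | $s>(1+\sqrt2)d$ | $\gamma_\infty$ | $k$ aligned residuals, $k$ large |

For $d=1$ and $s=1,2,3,4$, the exponents are $2/3$, $7/10$, $199/265$ and $4/5$. In the second row, the best test does not use typical observations. It uses the rare places where $k$ observations from the atom happen to have very close design points.

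Section II constructs the two tests. Section III proves that no test has a better exponent, and Section IV concludes.

## II. TESTS FOR THE JUMP POINTS

Fix $s,L,B>0$. Let $r=\lceil s\rceil$ and $\alpha=\lceil (s+d)/(2s)\rceil$. Distances in $\mathbb R^d$ are taken in the maximum norm. Our hypotheses are the following.

a) The partial derivatives of $g$ of order at most $r-1$ are bounded by $L$. Those of order $r-1$ are Hölder with exponent $s-r+1$ and constant $L$. We denote this class by $\mathcal G$.

b) $\int y\,d\mu=0$, $\int e^{|y|}d\mu\le B$, and $|f^{(j)}|\le B$ for $0\le j\le\alpha$.

c) The jump points lie in $[-B,B]$ and are at least $1/B$ apart. The case $q=0$ is allowed.

The density $f$, the number $q$, the jump points and the amplitudes are all unknown. The letters $c,C$ denote positive constants that do not depend on $n$, $g$ or $\mu$, and $n$ is always large enough. Put

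$$W=1/\lceil n^{1/(2s+d)}\rceil,\qquad \tau=W^s,\qquad h=\tau\log n,\qquad \mathcal T=h\mathbb Z\cap[-B-1,B+1].$$

We say that a random set $\hat T\subset\mathcal T$ *locates the jump points at level $\gamma$* if the following two properties hold with probability tending to one, uniformly under a)–c):

1) every point of $\hat T$ is within $Ch$ of a jump point;

2) every jump point with $a_m\ge n^{-\gamma}$ is within $h$ of a point of $\hat T$.

The test that rejects when $\hat T\neq\emptyset$ then separates $q=0$ from $\max_m a_m\ge n^{-\gamma}$, with both error probabilities tending to zero.

### A. The Residuals

Divide $[0,1]^d$ into cubes $Q$ of side $W$. Let $(e_{Q,j})_j$ be an orthonormal basis in $L^2(Q)$ of the polynomials of degree less than $s$, obtained by rescaling a fixed basis and extended by zero outside $Q$. With $n'=\lfloor n/2\rfloor$, define

$$\hat g=\sum_{Q,j}\Big(\frac1{n'}\sum_{i\le n'}Y_i\,e_{Q,j}(X_i)\Big)e_{Q,j},\qquad \Delta=g-\hat g .$$

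The first lemma is a form of the uniform rate of Stone [17].

**Lemma 1** *With probability $1-O(1/n)$ we have $\|\Delta\|_\infty\le h$, and inside each cube $Q$*

$$|D^\nu\Delta|\le ChW^{-|\nu|}\qquad(|\nu|<s).\tag{4}$$

*Proof:* Since $\mu$ is centered, $E\hat g$ is the orthogonal projection of $g$ on each cube. This projection is bounded in the uniform norm and reproduces the Taylor polynomials of $g$. Hence $\|E\hat g-g\|_\infty\le C\tau$.

We have $|e_{Q,j}|\le CW^{-d/2}$, the variable $Y_i$ has a bounded exponential moment given $X_i$, and $nW^d\ge\log n$. By Bernstein's inequality, all the coefficients of $\hat g$ are within $C\sqrt{\log n/n}$ of their means with probability $1-O(1/n)$. Then

$$\|\Delta\|_\infty\le C\tau+C\sqrt{\log n/(nW^d)}\le h .$$

The Taylor polynomial of $\Delta$ of degree $r-1$ at any point of $Q$ is within $C\tau$ of $\Delta$ on $Q$. It is therefore bounded by $Ch$ on $Q$. Equivalence of norms on polynomials, after rescaling $Q$, gives (4). ∎

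In the rest of this section we condition on the first $n'$ observations and assume the event of Lemma 1. The tests use the residuals

$$R_i=Y_i-\hat g(X_i)=\varepsilon_i+\Delta(X_i),\qquad n'<i\le2n'.$$

### B. Smoothing the Residuals by Two Windows

In [14] and [8], two windows are combined to remove an atom and keep the density. We use them in the opposite way. Let

$$U=1_{[-2,2]}-p\,1_{(2,3]},$$

where $p$ is the polynomial of degree less than $\alpha$ for which $\int u^jU(u)\,du=0$ for $0\le j<\alpha$. Define

$$\hat a(t)=\frac1{n'}\sum_{n'<i\le 2n'} U\Big(\frac{R_i-t}{h}\Big).$$

**Proposition 1** *If $|t-\lambda_m|\le h$, then*

$$E\big(\hat a(t)-a_m\big)^2\le C\Big(\frac{a_m}{n}+n^{-2\gamma_1}(\log n)^{2+2\alpha}\Big).\tag{5}$$

*For $0<\gamma<\gamma_1$, the set $\{t\in\mathcal T:\hat a(t)\ge n^{-\gamma}/2\}$ locates the jump points at level $\gamma$.*

*Proof:* The continuous part contributes to $E\hat a(t)$ the amount

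$$h\int U(u)\,Ef\big(t+hu-\Delta(X)\big)\,du=O(h^{1+\alpha}),$$

by Taylor's formula. The choice of $\alpha$ gives $\tau^{1+2\alpha}\le1/n$. Since $\sqrt{\tau/n}\le n^{-\gamma_1}$, we obtain $h^{1+\alpha}\le n^{-\gamma_1}(\log n)^{1+\alpha}$. The same part contributes $O(h)$ to the second moment of each summand.

If $|t-\lambda_m|\le h$, the summand equals $1$ when $\varepsilon_i=\lambda_m$. By c), it equals $0$ when $\varepsilon_i$ is another jump point. This proves (5). Chebyshev's inequality then gives property 2), because c) bounds the number of jump points.

If all the jump points are farther than $4h$ from $t$, only the continuous part contributes. Bernstein's inequality gives

$$P\big(\hat a(t)\ge n^{-\gamma}/2\big)\le\exp\Big(-\frac{c\,n^{1-2\gamma}}{h+n^{-\gamma}}\Big)\le\exp(-n^{c}).$$

A union bound over $\mathcal T$ gives property 1). ∎

### C. Groups of Aligned Residuals

The second test counts observations in thin polynomial strips, an idea taken from [1], [3]. Here the residuals restrict the family of strips, and this restriction produces the exponents $\gamma_k$.

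Fix $k\ge2$ with $(s+d)k>\kappa+d$, and fix $0<\gamma<\gamma_k$. Choose $\omega>\omega_k$ such that

$$\gamma<1-\frac{d(k-1)}{k}\,\omega .\tag{6}$$

One checks that $\omega_k>1/(2s+d)$. Divide each cube $Q$ into cells $I$ of side $w=W/\lceil Wn^\omega\rceil$, so that $w$ is of order $n^{-\omega}$. Let $x_I$ be the center of $I$, and let $\mathcal P_I$ be the set of polynomials

$$P(x)=\sum_{|\nu|<s}c_\nu\Big(\frac{x-x_I}{w}\Big)^{\nu},\qquad c_\nu\in w^s\mathbb Z,\quad |c_\nu|\le C_0h\,(w/W)^{|\nu|}.$$

We have

$$|\mathcal P_I|\le(\log n)^C(W/w)^{\kappa},\qquad \sup_I|P|\le Ch .\tag{7}$$

The cell $I$ is *marked at $t$* if, for some $P\in\mathcal P_I$, at least $k$ residuals satisfy

$$X_i\in I,\qquad |R_i-t-P(X_i)|\le C_1w^s .\tag{8}$$

Finally, put $\rho=\big((s+d)k-\kappa-d\big)(\omega-\omega_k)>0$ and $M=\lceil2/\rho\rceil$.

**Proposition 2** *If the constants $C_0,C_1$ are large enough, the set of $t\in\mathcal T$ at which at least $M$ cells are marked locates the jump points at level $\gamma$.*

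*Proof:*

1) Suppose that no jump point is within $Ch$ of $t$, with $C$ large. By (7), an error equal to a jump point cannot satisfy (8). For given $I$ and $P$, one observation therefore satisfies (8) with probability at most $2BC_1w^{d+s}$.

Distinct cells use distinct observations. A union bound over the cells, the polynomials and the indices shows that $M$ cells are marked with probability at most

$$\Big[w^{-d}(\log n)^C(W/w)^\kappa\,(Cnw^{d+s})^k\Big]^M\le(\log n)^{C}\,n^{-\rho M}.$$

Since $\rho M\ge2$ and $|\mathcal T|=O(\sqrt n)$, property 1) follows.

2) Let $a_m\ge n^{-\gamma}$, and take $t\in\mathcal T$ with $|t-\lambda_m|\le h$. Consider the Taylor polynomial of $\lambda_m-t+\Delta$ at $x_I$, and round its coefficients toward zero to multiples of $w^s$. By (4) the result belongs to $\mathcal P_I$. It is within $C_1w^s$ of $\lambda_m-t+\Delta$ on $I$. Thus $I$ is marked as soon as it contains $k$ observations with $\varepsilon_i=\lambda_m$.

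The number of such observations in $I$ is binomial with parameters $n'$ and $a_mw^d$. The expected number of cells containing at least $k$ of them is therefore at least

$$c\,w^{-d}\min\big(1,\,n^{1-\gamma}w^d\big)^k,$$

which tends to infinity by (6). Multinomial counts are negatively associated [11], so the variance of this number of cells is at most its mean. Chebyshev's inequality gives property 2). ∎

**Theorem 1** *Assume a)–c). For every $0<\gamma<\gamma^*$ there is a set $\hat T$, computable in time polynomial in $n$, that locates the jump points at level $\gamma$.*

*Proof:* By (3) and the convergence $\gamma_k\to\gamma_\infty$, either $\gamma<\gamma_1$ or $\gamma<\gamma_k$ for some admissible $k$. Apply Proposition 1 or Proposition 2. The numbers of grid points, cells and polynomials are polynomial in $n$. ∎

## III. LOWER BOUND FOR THE AMPLITUDES OF JUMP POINTS

Let $\mu_0$ be the standard normal law, and let

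$$\mu_1=(1-a)\mu_0+a\delta_0,\qquad a=n^{-\gamma}.$$

Both measures satisfy b) and c) when $B$ is large enough.

**Theorem 2** *Let $s,L>0$, $d\ge1$ and $\gamma>\gamma^*$. Then, with the infimum taken over all tests $\Psi$,*

$$\inf_\Psi\Big\{\sup_{g\in\mathcal G}P_{g,\mu_0}(\Psi=1)+\sup_{g\in\mathcal G}P_{g,\mu_1}(\Psi=0)\Big\}\longrightarrow1 .$$

The proof uses a truncated second moment, a standard tool of minimax testing [10]. The main point is that a group of $k$ observations from the atom is controlled by a fractional moment whose order depends on $k$. Throughout the section, $\eta=(\gamma-\gamma^*)/3$.

### A. The Exponents

Define

$$\varphi(k)=\sum_{i=1}^{k-1}\min(i,s),\qquad \theta_k=\min\Big(1,\frac{d(k-1)}{\varphi(k)}\Big),\qquad \beta_k=\frac{s+d/k}{1+\theta_k},$$

with $\theta_1=1$.

**Lemma 2** *For every $k\ge1$ we have $(s+\beta_k)/(2s+d)\le\gamma^*$. If $d=1$ and $7/3<s<7/2$, the supremum in (3) is attained and is larger than both $\gamma_1$ and $\gamma_\infty$. The smallest maximizing $k$ tends to infinity as $s\uparrow7/2$.*

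*Proof:* The map $\beta\mapsto(s+\beta)/(2s+d)$ sends $\beta_1=(s+d)/2$ to $\gamma_1$, and it sends $\beta_\infty:=s^2/(s+d)$ to $\gamma_\infty$. If $\theta_k=1$, then $\beta_k\le\beta_1$.

Suppose that $\theta_k<1$. Since $\varphi(k)\le k(k-1)/2$, we have $k>2d$. Put $\kappa_k=sk-\varphi(k)=\sum_{j=0}^{k-1}(s-j)_+$. Direct calculation gives

$$\beta_k-\beta_\infty=\frac{d\,\{sk(2s+d-\kappa_k)-(s+d)\kappa_k\}}{(s+d)\,k\,\{\varphi(k)+d(k-1)\}}.\tag{9}$$

For $k\ge4$ we have $\kappa_k\ge4s-6$. Therefore

$$\beta_k\le\beta_\infty\quad\text{if }k\ge4\text{ and }s\ge3+d/2 .\tag{10}$$

1) Let $d\ge2$, so that $k\ge5$. By (10) we may assume $s<3+d/2$, and hence $x=s/d\le2$. Since $\theta_k\ge d/s$,

$$\frac{\beta_k}{d}\le\frac{x(x+1/5)}{x+1}\le\frac{x+1}{2}=\frac{\beta_1}{d}.$$

2) Let $d=1$ and $k=3$. Then $\beta_3\le(3s+1)/5$. This is at most $\beta_1$ for $s\le3$ and at most $\beta_\infty$ for $s\ge3$.

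3) Let $d=1$ and $k\ge4$. The case $s\ge7/2$ is covered by (10). The inequality $\beta_k\le\beta_1$ is equivalent to

$$\theta_k\ge1-\frac{2(k-1)}{k(s+1)} .$$

The left side is nonincreasing in $s$ and the right side is strictly increasing. At $s=7/3$ we have $\theta_k=3(k-1)/(7k-12)$, and the inequality becomes $(k-6)^2\ge0$. Thus it holds for all $k\ge 4$ when $s\le7/3$, and it fails for $k=6$ when $s>7/3$.

Finally let $7/3<s<7/2$. For $k\ge4$ we have $\theta_k<1$ and $\kappa_k=\kappa<2s+1$, and

$$1-\frac{s+\beta_k}{2s+1}=\frac{(k-1)\{(2s+1)k-\kappa\}}{(2s+1)\,k\,\{(s+1)k-\kappa-1\}}=1-\gamma_k .$$

We have just seen that $\gamma_6>\gamma_1$. By (9), $\gamma_k>\gamma_\infty$ exactly when

$$k>\frac{(s+1)\kappa}{s(2s+1-\kappa)} .$$

Since $\gamma_k\to\gamma_\infty$, the supremum is attained and exceeds both $\gamma_1$ and $\gamma_\infty$. The last bound on $k$ tends to infinity as $s\uparrow7/2$, because $\kappa=4s-6$ there. ∎

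For $d=1$ and $s=3$ we have $\kappa=6$ and

$$\gamma_k=\frac34+\frac{3(k-8)}{28k(4k-7)} .$$

The inequality $\gamma_k\le\gamma_{15}$ reads $(k-15)(7k-106)\ge0$, which holds for every integer. Hence $\gamma^*=\gamma_{15}=199/265$.

### B. A Random Regression Function

Let $\chi:\mathbb R^d\to[0,1]$ be infinitely differentiable, equal to $1$ on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. Put $w_j=2^{-j}W$, and let $J$ be the first integer with $w_J\le n^{-3}/2$. For $0\le j\le J$, $v\in w_j\mathbb Z^d\cap[-1,2]^d$ and $|\nu|<s$, define

$$\psi_{j,v,\nu}(x)=n^{-\eta}w_j^s\Big(\frac{x-v}{w_j}\Big)^\nu\chi\Big(\frac{x-v}{w_j}\Big).$$

Take $g=\sum\xi_{j,v,\nu}\psi_{j,v,\nu}$, with independent standard normal coefficients.

The number of coefficients is polynomial in $n$, so they are all bounded by $\log n$ with probability tending to one. On this event, the derivatives of order $l\le r$ of the part of level $j$ are bounded by $Cn^{-\eta}w_j^{s-l}\log n$. Each level thus has Hölder norm at most $Cn^{-\eta}\log n$. Since $J=O(\log n)$,

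$$P\big(g\in\mathcal G,\ \|g\|_\infty\le1/2\big)\to1 .\tag{11}$$

Put $N=2n$, $\sigma=1/\log n$, $b=1/100$ and $a'=a/(1-a)$. We introduce three Poisson processes, independent given $g$.

- $\mathcal Z=\{(x_i,z_i)\}$, where the $x_i$ have intensity $N$ on $[0,1]^d$ and the $z_i-g(x_i)$ are independent centered normal variables of variance $\sigma^2$.
- $\Pi_0$, with constant intensity $Nb$ on $[0,1]^d\times\mathbb R$.
- $\Xi$, with constant intensity $Na'$ on $[0,1]^d$.

Let $\Pi_1=\Pi_0\cup\{(x,g(x)):x\in\Xi\}$. Let $\mathcal A$ be the event that every cube $Q$ contains at most $2NW^d$ of the points $x_i$. Since $NW^d$ is of the order of a positive power of $n$, we have $P(\mathcal A)\to1$.

Given $\mathcal Z$, the function $g$ is Gaussian. The next lemma is a local nondeterminism property, in the sense of Berman [4], for this conditional law. Put $s_1=\dots=s_{r-1}=1$ and $s_r=s-r+1$, so that $\sum_j s_j=s$.

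**Lemma 3** *Let $x\in[0,1]^d$, and let $S\subset[0,1]^d$ be a finite set at distance at least $n^{-3}$ from $x$. Let $\ell_j$ be the minimum of $W$ and the distance from $x$ to its $j$-th nearest point in $S$, with $\ell_j=W$ if $j>|S|$. On $\mathcal A$,*

$$\operatorname{var}\big(g(x)\mid\mathcal Z,\ g|_S\big)^{1/2}\ge c\,n^{-\eta}\prod_{j=1}^r\ell_j^{s_j}.$$

*Proof:* For a coefficient vector $\mathbf c$, write $u_{\mathbf c}=\sum c_{j,v,\nu}\psi_{j,v,\nu}$. Given $\mathcal Z$, the precision of the coefficients is the quadratic form

$$\mathcal Q(\mathbf c)=\|\mathbf c\|_2^2+\sigma^{-2}\sum_iu_{\mathbf c}(x_i)^2 .$$

The conditional variance in the statement is the maximum of $u_{\mathbf c}(x)^2/\mathcal Q(\mathbf c)$ over the $\mathbf c\ne0$ for which $u_{\mathbf c}$ vanishes on $S$.

Choose $j\le J$ with $\ell_r/4<w_j\le\ell_r/2$, and a site $v$ of level $j$ with $|x-v|\le w_j/2$. The number $m$ of points of $S$ within $3w_j/2$ of $x$ is at most $r-1$. For the $i$-th of these points, choose a coordinate in which its distance to $x$ is attained. This gives an affine function $A_i$, of slope $\pm1$ in that coordinate, that vanishes at this point and satisfies $A_i(x)=\ell_i$. Define

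$$u(y)=n^{-\eta}w_j^s\,\chi\Big(\frac{y-v}{w_j}\Big)\prod_{i=1}^m\frac{A_i(y)}{w_j}.$$

This function vanishes on $S$. It equals $u_{\mathbf c}$ for a vector with $\|\mathbf c\|_2\le C$. It is bounded by $Cn^{-\eta}\tau$ and supported in a cube of side at most $W$. On $\mathcal A$ we therefore have

$$\mathcal Q(\mathbf c)\le C+C\sigma^{-2}n^{-2\eta}\,nW^{2s+d}\le C .$$

Finally, $\ell_i\le4w_j$ for $i\le r$, so

$$u(x)=n^{-\eta}w_j^{s-m}\ell_1\cdots\ell_m\ge c\,n^{-\eta}\prod_{i=1}^r\ell_i^{s_i}.\qquad∎$$

### C. Groups of Points from the Atom

Call a finite set $S\subset[0,1]^d$ *separated* if its points are at least $n^{-3}$ apart. Call it *connected* if it is nonempty and the graph joining its points at distance less than $W$ is connected.

For separated $S$, Lemma 3 shows that on $\mathcal A$ the vector $(g(x))_{x\in S}$ has a Gaussian density $p_S$ given $\mathcal Z$. We set $p_\emptyset=1$. For a connected set with $k$ points, define

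$$z_S=\zeta^k\prod_{e}\Big(\frac W{|e|}\Big)^{\varphi(k)/(k-1)},\qquad \zeta=C_2\,n^\eta\,\frac a\tau .$$

Here $e$ runs over the edges of a minimal spanning tree of $S$, and $|e|<W$ is the length of $e$. For $k=1$ we take $z_S=\zeta$.

**Lemma 4** *If $C_2$ is large enough, then on $\mathcal A$, for every separated $S$,*

$$(a'/b)^{|S|}\,\|p_S\|_\infty\le\prod_{S'}z_{S'},$$

*where $S'$ runs over the connected components of $S$.*

*Proof:* Order the points of $S$. For $x\in S$, let $\ell_j(x)$ be the numbers of Lemma 3 computed from the predecessors of $x$. Writing $p_S$ as a product of conditional Gaussian densities gives

$$(a'/b)^{|S|}\|p_S\|_\infty\le\zeta^{|S|}\prod_{x\in S}\prod_{j=1}^r\Big(\frac W{\ell_j(x)}\Big)^{s_j}.$$

The numbers $\ell_j(x)$ depend only on the component of $x$. It is therefore enough to treat a connected set with $k\ge2$ points.

Fix $0<t<W$. Join the points at distance at most $t$, and let $m_1,m_2,\dots$ be the sizes of the resulting components. In a component of size $m$, at most $(m-j)_+$ points satisfy $\ell_j(x)\le t$. Moreover, $\sum_js_j(m-j)_+=\varphi(m)$, and $\varphi(m)/(m-1)$ is nondecreasing for $m\ge2$. Hence

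$$\sum_js_j\,\#\{x:\ell_j(x)\le t\}\le\sum_i\varphi(m_i)\le\frac{\varphi(k)}{k-1}\sum_i(m_i-1).$$

By Kruskal's construction, $\sum_i(m_i-1)$ is the number of edges of the minimal spanning tree with $|e|\le t$. Integrate the inequality over $(0,W)$ with respect to $dt/t$, and take exponentials. ∎

Let $\mathcal E$ be the family of separated sets $A$ such that

$$\sum_{S\subset A,\ S\text{ connected}}z_S\le n^{-\eta}.$$

**Lemma 5** *We have $P(\Xi\in\mathcal E)\to1$.*

*Proof:* The expected number of pairs of $\Xi$ at distance less than $n^{-3}$ is $O(1/n)$. So $\Xi$ is separated with probability tending to one.

For a connected set with $k$ points, the definition of $\theta_k$ gives

$$\min(1,z_S)\le z_S^{\theta_k}\le\zeta^{k\theta_k}\prod_e\Big(\frac W{|e|}\Big)^d .$$

We bound the last product by its sum over the $k^{k-2}$ labelled trees on $S$, keeping only the trees whose edges all have length in $[n^{-3},W)$. The integral of $(W/|u|)^d$ over $n^{-3}\le|u|<W$ is at most $CW^d\log n$. Integrate each tree from its leaves, and use $k^{k-2}\le e^kk!$. Summing over the separated connected subsets of $\Xi$ with $k$ points, we obtain

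$$E\sum_{S}\min(1,z_S)\le\frac{k^{k-2}}{k!}\,(Na'\zeta^{\theta_k})^k\,(CW^d\log n)^{k-1}\le\Big(C\,na\,W^{d-d/k}\,\zeta^{\theta_k}\log n\Big)^k ,$$

where $C$ does not depend on $k$. By the definition of $\beta_k$ and Lemma 2,

$$na\,W^{d-d/k}\Big(\frac a\tau\Big)^{\theta_k}\le C\,n^{(1+\theta_k)\left(\frac{s+\beta_k}{2s+d}-\gamma\right)}\le Cn^{-3\eta}.$$

The contribution of size $k$ is thus at most $(Cn^{-2\eta}\log n)^k$, and the sum over $k\ge1$ is $O(n^{-2\eta}\log n)$. Since $\min(1,\sum z_S)\le\sum\min(1,z_S)$, Markov's inequality completes the proof. ∎

### D. Proof of Theorem 2

By (11), it suffices to show that the laws of the sample under $\mu_0$ and under $\mu_1$, averaged over the random $g$, are at total variation distance $o(1)$.

1) *Reduction to the Poisson processes.* Starting from $(\mathcal Z,\Pi_l)$, where $l\in\{0,1\}$, we apply a random transformation that depends on neither $l$ nor $g$. Let $\phi$ be the standard normal density, and let $\tilde\phi$ be the centered normal density of variance $1-\sigma^2$. Note that $\tilde\phi\ge b$ on $[-2,2]$.

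- Replace each $(x,z)\in\mathcal Z$ by $(x,y)$, where $y$ has density $\tilde\phi(\cdot-z)$.
- If $|z|\le1$ and $|y|\le1$, delete this point with probability $b/\tilde\phi(y-z)$.
- Add the points of $\Pi_l$ whose second coordinate lies in $[-1,1]$.

Fix $g$ with $\|g\|_\infty\le1/2$. For $l=0$, the result is a Poisson process with intensity

$$N\Big[\phi\big(y-g(x)\big)+b\,1_{\{|y|\le1\}}\,P\big(|g(x)+\sigma\xi|>1\big)\Big],$$

where $\xi$ is standard normal. The second term has total mass at most $Cn\exp(-(\log n)^2/8)$, which tends to zero. For $l=1$, there is in addition an independent Poisson process of rate $Na'$ on the graph of $g$.

Up to an event of probability $o(1)$, we have thus produced a Poisson number of independent observations from (2) with error law $\mu_l$. Their expected number is at least $2n$, so with probability tending to one we can select $n$ of them at random. It is therefore enough to show that $(\mathcal Z,\Pi_0)$ and $(\mathcal Z,\Pi_1)$ are at total variation distance $o(1)$.

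2) *The second moment.* The law of $\mathcal Z$ is the same in both cases. We condition on $\mathcal Z$ and assume $\mathcal A$. We use the multivariate Mecke formula [13, Theorem 4.4]: for a Poisson process $\Pi$ with diffuse intensity measure $\Lambda$ and for measurable $F\ge0$,

$$E\sum_{T\subset\Pi,\,|T|=m}F(T,\Pi)=\frac1{m!}\int EF(T,\Pi\cup T)\,\Lambda^{\otimes m}(dT).$$

For a finite set $T\subset[0,1]^d\times\mathbb R$, write $x_T$ and $y_T$ for its two families of coordinates. By this formula, the law of $\Pi_1$ restricted to the event $\{\Xi\in\mathcal E\}$ has the following density with respect to the law of $\Pi_0$:

$$\mathcal L(\Pi)=e^{-Na'}\sum_{T\subset\Pi,\ x_T\in\mathcal E}(a'/b)^{|T|}\,p_{x_T}(y_T).$$

In particular,

$$E\mathcal L(\Pi_0)=P(\Xi\in\mathcal E),\qquad E\mathcal L(\Pi_0)^2=E\big[1_{\{\Xi\in\mathcal E\}}\,\mathcal L(\Pi_1)\big].$$

In $\mathcal L(\Pi_1)$, split $T$ into a part lying over a subset $S$ of $\Xi$ and a part $T'\subset\Pi_0$. Apply the Mecke formula to $T'$, with $g$ and $\Xi$ fixed. Integration in $y_{T'}$ turns the joint density into its marginal $p_S$. Integration in $x_{T'}$ and summation over $m=|T'|$ then give a factor of at most $\sum_m(Na')^m/m!=e^{Na'}$. Therefore

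$$E\mathcal L(\Pi_0)^2\le E\Big[1_{\{\Xi\in\mathcal E\}}\sum_{S\subset\Xi}(a'/b)^{|S|}\,\|p_S\|_\infty\Big].$$

A set is determined by its connected components. By Lemma 4, on $\{\Xi\in\mathcal E\}$ the last sum is at most

$$\prod_{S\subset\Xi,\ S\text{ connected}}(1+z_S)\le\exp(n^{-\eta}).$$

It follows from Lemma 5 that

$$E\big(\mathcal L(\Pi_0)-1\big)^2\le\exp(n^{-\eta})-1+2P(\Xi\notin\mathcal E)\longrightarrow0 .$$

The conditional total variation distance between $\Pi_0$ and $\Pi_1$ is at most $E|\mathcal L(\Pi_0)-1|+P(\Xi\notin\mathcal E)$. It therefore tends to zero uniformly on $\mathcal A$. Since $P(\mathcal A)\to1$, the theorem is proved. ∎

## IV. CONCLUSION

Under a)–c), with a uniform design and known smoothness, Theorems 1 and 2 give the exact exponent of the smallest detectable jump in the error law of a nonparametric regression, for every $s$ and $d$. Knowing the position of the jump, and knowing that the continuous part is standard Gaussian, does not improve this exponent.

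Two windows applied to the residuals reach the optimal exponent when $s\le7/3$ in dimension one, and when $s\le(1+\sqrt2)d$ in higher dimensions. In these cases, (5) shows that they also estimate every amplitude $n^{-\gamma}$ with $\gamma<\gamma^*$ with vanishing relative error. For smoother regression functions, aligned residuals give a strictly better exponent than $\gamma_1$.

We have not treated the critical case $\gamma=\gamma^*$, adaptation to $s$, or densities $f$ rougher than b) allows. If the responses carry a further independent measurement error, as in [8] and in the deconvolution literature following Carroll and Hall [5], Theorem 2 remains valid, because this error can be added to the data. The matching upper bound in that model is open.
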